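# Autoregressive Approximations of I(1) Processes with Infinitely Many Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer and Wagner showed that long autoregressions behave for I(1) processes with finitely many unit roots much as they do for stationary processes. We show that finiteness cannot be dropped. We consider invertible vector processes with countably many simple unit roots, summable loadings and conditionally homoskedastic martingale difference innovations with bounded fourth moments. First, if infinitely many loadings are non-zero, however small, the excess residual variance of an autoregression of order $p\le T^{1/2-\epsilon}$ is at least a multiple of $1/p$ along an infinite set of orders. With finitely many it is $o_P(1/p)$ under a mild summability condition. Second, we find exact asymptotics for univariate seasonal processes whose $k$-th harmonic has a loading asymptotically proportional to $k^{-\alpha}$, $\alpha>1$. These hold for almost every period, given rapidly decaying short-run dynamics and bounded moments of all orders. If the search range permits, AIC selects an explicit constant times $T^{(2\alpha+1)/(4\alpha-1)}$ lags. For $\alpha>3/2$ the coefficient error bound $(\log T/T)^{1/2}$ fails by a power of $T$ at lag lengths below $T^{1/2}$, for every non-random centering.

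JEL Classification: C13, C22, C32

Keywords: Unit Roots, Stochastic Seasonality, Irrational Period, Autoregressive Approximation, Information Criteria, Lower Bounds

## 1 Introduction

The subject of this paper is the class of processes that are integrated of order one at countably many frequencies. Bauer and Wagner (2005), BW henceforth, represent a multiple frequency I(1), or MFI(1), process as a stationary process plus one random walk component for each of finitely many unit roots. We let this sum be infinite and require its loadings to be summable.

Stochastic seasonality is the main example. In trigonometric seasonal models each harmonic of the seasonal frequency carries a unit root (Harvey, 1989; De Livera et al., 2011). If the period is an integer, aliasing leaves finitely many harmonics. If it is irrational, a natural idealization of a year of 52.18 weeks, all harmonics are distinct. An evolving seasonal pattern that is not restricted to a trigonometric polynomial then has infinitely many unit roots.

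For stationary processes the theory of long autoregressions is classical, see Shibata (1980), Hannan and Deistler (1988, Section 7.4) and Ing and Wei (2005). Ing et al. (2012) treat order selection under integration at frequency zero. BW cover any finite set of frequencies. They bound the estimation error of the coefficients by $O_P((\log T/T)^{1/2})$, link information criteria to those of a stationary process, and find that the BIC order grows like $\log T$ in the VARMA case. All these results concern lag lengths $o(T^{1/2})$ and finitely many unit roots at most.

Slow autoregressive approximation is known to have two other sources. One is non-invertibility (Poskitt, 2007; Bauer, 2025), where the error at lag length $p$ is typically of order $1/p$. The other is a singular part in the spectral measure of a stationary process, see Stoica et al. (1987) for finitely many sinusoids and Borichev et al. (2020) for more general measures. The processes below are invertible and have no deterministic component. We know of no earlier analysis of autoregressions with infinitely many unit roots.

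One might expect the results of BW to survive if the loadings decay fast enough. We make two contributions on this question. First, we prove that no rate of decay suffices. Under Assumptions 1 and 2 below, every process with infinitely many unit roots has an excess residual variance of order at least $1/p$ along an infinite set of lag lengths, as long as $p\le T^{1/2-\epsilon}$. No condition is placed on the location of the roots or on the cointegrating ranks, and the exponent is sharp. Second, for univariate seasonal processes with polynomially decaying loadings (Assumption 3) we determine what replaces the results of BW. The approximation error depends on the sample size and is asymptotic to $\Lambda(pT)^{1/(2\alpha)}/p$, with an explicit constant $\Lambda$. This yields the exact growth of the AIC and BIC orders, the best attainable in-sample loss, and a lower bound on the error of the estimated coefficients. The analysis covers lag lengths up to $T^{1-\epsilon}$, because the selected orders exceed $T^{1/2}$.

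Section 2 introduces the processes and estimators. Section 3 states the general lower bound and Section 4 the exact results. Section 5 concludes. Appendix A contains preliminary lemmas and Appendix B the proofs of the theorems.

We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$, and $L$ is the lag operator. For a power series $g=\sum g_jz^j$ we put $[g]_m=\sum_{j\le m}g_jz^j$, $\|g\|_2^2=\sum\operatorname{tr}g_jg_j^*$ and $\|g\|_\infty=\sup_{|z|<1}\|g(z)\|$. Thus $\|[fg]_m\|_2\le\|f\|_\infty\|[g]_m\|_2$, and likewise for $gf$. The inner product belonging to $\|\cdot\|_2$ is $\langle\cdot,\cdot\rangle$. The letter $C$ denotes a finite constant that may change from line to line.

## 2 Definitions and Assumptions

**Assumption 1** The process $y_t\in\mathbb R^s$ is given by $y_t=\Psi(L)\varepsilon_t$, with $\varepsilon_t=0$ for $t\le0$ and

$$\Psi(z)=c_\bullet(z)+\sum_{k\in\mathbb Z}\gamma_k\frac{z}{\zeta_k-z}.\tag{1}$$

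The $\zeta_k$ are distinct points of the unit circle, the loadings $\gamma_k\in\mathbb C^{s\times s}$ satisfy $\sum\|\gamma_k\|<\infty$, and the family $(\zeta_k,\gamma_k)$ is closed under complex conjugation. The series $c_\bullet(z)=\sum c_jz^j$ has real coefficients with $c_0=I$ and $\sum\|c_j\|<\infty$. The inverse $\Phi=\Psi^{-1}$ exists and is bounded on $|z|<1$.

**Assumption 2** $(\varepsilon_t)_{t\ge1}$ is a martingale difference sequence with respect to a filtration $(\mathcal F_t)$, with $\mathbb E(\varepsilon_t\varepsilon_t'\mid\mathcal F_{t-1})=I$ and $\sup_t\mathbb E\|\varepsilon_t\|^4<\infty$.

A constant nonsingular innovation variance is reduced to $I$ by a linear transformation of the data. The unit roots are the $\zeta_k$ with $\gamma_k\ne0$. When there are finitely many, (1) is the representation in Theorem 1 of BW, written in complex form and started at zero. The coefficients of $\Psi$ are bounded, so $\mathbb E\|y_t\|^2=O(t)$. We write

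$$\Psi_J=[c_\bullet]_J+\sum_{|k|\le J}\gamma_k\frac z{\zeta_k-z}.$$

For an example take $s=1$, $c_\bullet=1$, $\zeta_{-k}=\bar\zeta_k$ and $\gamma_k=\gamma_{-k}>0$ with $\sum\gamma_k<2$. Since $\operatorname{Re}\{z/(\zeta_k-z)\}>-1/2$ in the disc, $\Psi$ and all $\Psi_J$ have real part at least $1-\frac12\sum\gamma_k$. So Assumption 1 holds, and the truncations $\Psi_J$ are MFI(1) ARMA transfer functions whose inverses have a common bound.

Let $\mathcal A_p$ be the set of real $s\times s$ matrix polynomials $A$ of degree at most $p$ with $A(0)=I$. All orders $p\le H_T$ are fitted on the same sample, where $H_T\le T/2$. (BW let the sample start at $p+1$ and divide by $T$.) With $n=T-H_T$ put

$$\hat\Sigma(A)=\frac1n\sum_{t=H_T+1}^T\big(A(L)y_t\big)\big(A(L)y_t\big)',\qquad\dot\Sigma=\frac1n\sum_{t=H_T+1}^T\varepsilon_t\varepsilon_t'.$$

The least squares estimator $\hat A_p$ minimizes $\hat\Sigma(A)$ over $\mathcal A_p$ in the semidefinite order, and $\hat\Sigma_p=\hat\Sigma(\hat A_p)$. The excess residual variance is measured by

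$$D_p=\log\det\hat\Sigma_p-\log\det\dot\Sigma,$$

which is nonincreasing in $p$. The estimated order $\hat p$ is the smallest minimizer of

$$IC(p)=\log\det\hat\Sigma_p+ps^2C_T/T,\qquad0\le p\le H_T.$$

We always assume $\inf_TC_T>1$ and $C_T=T^{o(1)}$. This includes AIC ($C_T=2$) and BIC ($C_T=\log T$).

## 3 Autoregressive Approximations with Arbitrary Unit Roots

The first theorem shows that the rate $1/p$ separates finite from infinite sets of unit roots.

**Theorem 1** Let Assumptions 1 and 2 hold. Let $p$ and $T$ tend to infinity with $p\le\min(H_T,T^{1/2-\epsilon_0})$ for some $\epsilon_0>0$.

(i) If there are finitely many unit roots and $\sum j^{1/2}\|c_j\|<\infty$, then $D_p=o_P(1/p)$.

(ii) If there are infinitely many unit roots, then there are a constant $c_*>0$ and an infinite set $\mathcal P\subset\mathbb N$, depending only on $\Psi$, such that $\mathbb P\{D_p\ge c_*/p\}\to1$ as $p$ runs through $\mathcal P$.

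(iii) If $\|\gamma_k\|$ and $\|c_j\|$ decay faster than every power and $p\ge T^b$ for some $b>0$, then $D_p=O_P(p^{-1+\epsilon})$ for every $\epsilon>0$.

Part (i) is a version of what BW prove and is included for comparison. Part (ii) is the lower bound, and part (iii) shows that its exponent cannot be improved. The consequence for order estimation is as follows.

**Corollary 1** Let Assumptions 1 and 2 hold with infinitely many unit roots, and let $\|\gamma_k\|$ and $\|c_j\|$ decay faster than every power. If $0<b<b'<1/2$ and $H_T\ge T^{b'}$, then

$$\limsup_{T\to\infty}\mathbb P\{\hat p>T^b\}=1.$$

Thus the logarithmic growth of the BIC order is lost even if the loadings in the example of Section 2 decay like $\exp(-e^{|k|})$.

The proof of (ii) uses function theory. If the approximation error were $o(1/p)$, then $1/\det\Psi$ would be close, in relative terms, to a polynomial of degree $o(1/\delta)$ at distance $\delta$ from the unit circle. Lemma 1 shows that the local growth exponent of $\det\Psi$ then cannot rise from one integer to the next as $\delta$ decreases. New poles therefore cannot keep emerging at finer scales.

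## 4 Autoregressive Approximations of Seasonal Processes with Irrational Period

In this section $s=1$, and we write $\psi,\psi_J,\hat a_p,\hat\sigma_p^2,\dot\sigma^2$ for $\Psi,\Psi_J,\hat A_p,\hat\Sigma_p,\dot\Sigma$.

**Assumption 3** Assumptions 1 and 2 hold with $s=1$. The innovations have bounded moments of every order, and $c_j$ decays faster than every power. For some $\alpha>1$ and $\gamma\in(0,\infty)$ we have $|k|^\alpha|\gamma_k|\to\gamma$. Finally $\zeta_k=e^{ik\omega}$, where

$$\inf_{k\ge1}k^{1+\epsilon}|1-e^{ik\omega}|>0\quad\text{for every }\epsilon>0.\tag{2}$$

By the Borel–Cantelli lemma, (2) holds for almost every period $2\pi/\omega$.

Let $W$ be a complex Brownian motion with independent real and imaginary parts of variance $1/2$ at time one. Put $\xi=\int_0^1|W(u)|^2du$ and

$$\theta=\frac1{2\alpha},\qquad\Lambda=\frac{2\pi\theta}{\sin\pi\theta}\,\gamma^{2\theta}\;\mathbb E\xi^\theta\;\frac1{2\pi}\int_{-\pi}^{\pi}|\Phi(e^{ix})|^{2\theta}dx.\tag{3}$$

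Here $\Phi(e^{ix})$ is the radial limit, which exists and is non-zero almost everywhere. Hence $0<\Lambda<\infty$. We consider lag lengths with

$$T^{1/(2\alpha-1)+\epsilon_0}\le p\le H_T\le T^{1-\epsilon_0}\tag{4}$$

for some $\epsilon_0>0$. The in-sample loss is

$$\mathcal L_p=\frac1n\sum_{t=H_T+1}^T\big(\hat a_p(L)y_t-\varepsilon_t\big)^2,$$

the mean squared distance between the fitted values and the conditional means.

**Theorem 2** Let Assumption 3 hold and let $p=p_T$ satisfy (4).

(i) The residual variance satisfies

$$\hat\sigma_p^2-\dot\sigma^2=\Lambda\frac{(pT)^\theta}p\{1+o_P(1)\}-\frac pT\{1+o_P(1)\}.$$

(ii) The loss satisfies

$$\mathcal L_p=\Big\{\Lambda\frac{(pT)^\theta}p+\frac pT\Big\}\{1+o_P(1)\}.$$

(iii) If in addition $p=O(T^{(2\alpha+1)/(4\alpha-1)})$, there is $c_*>0$ such that for every non-random real array $a^*_{T,j}$ the coefficients of $\hat a_p$ satisfy

$$\mathbb P\Big\{\max_{1\le j\le p}|\hat a_{p,j}-a^*_{T,j}|\ge c_*\frac{(pT)^{\theta/2}}p\Big\}\to1.$$

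The theorem can be read as follows. Over $p$ lags a weak harmonic looks like a sinusoid whose power $T|\gamma_k|^2\xi_k$ is random, with $\xi_k$ distributed approximately like $\xi$. The autoregression reacts to it once this power exceeds about $1/p$, which happens for about $(pT)^\theta$ harmonics. Each of them adds about $1/p$ to the residual variance, as a single sinusoid in noise does in the classical theory. The strength of the reaction depends on $\xi_k$, and this randomness produces (iii).

For $p=\lfloor T^b\rfloor$ with $1/(2\alpha-1)<b<(2\alpha+1)/(4\alpha-1)$, the bound in (iii) exceeds $(\log T/T)^{1/2}$ by a power of $T$. If $\alpha>3/2$, this interval contains values $b<1/2$, which are within the range of lag lengths studied by BW.

To describe the selected order put

$$l_T(C_T)=\left(\frac{(1-\theta)\Lambda}{C_T-1}\right)^{1/(2-\theta)}T^{(2\alpha+1)/(4\alpha-1)}.$$

**Corollary 2** Let Assumption 3 hold and let $T^{1/(2\alpha-1)+\epsilon_0}\le H_T\le T^{1-\epsilon_0}$ for some $\epsilon_0>0$.

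(i) $\hat p/\min\{l_T(C_T),H_T\}\to1$ in probability. In particular, $\hat p/H_T\to1$ if $H_T=O(T^{1/2})$.

(ii) If $H_T\ge l_T(2)$, then $\min_{0\le p\le H_T}\mathcal L_p$ and the loss at the AIC order are both

$$\frac{2-\theta}{1-\theta}\,\frac{l_T(2)}T\{1+o_P(1)\}.$$

In (ii) AIC remains efficient among autoregressions, but the best loss is of order $T^{-(2\alpha-2)/(4\alpha-1)}$. This is slower than $T^{-1/2}$ for every $\alpha$. For $\alpha=2$ the AIC order grows like $T^{5/7}$ and the loss decays like $T^{-2/7}$.

## 5 Summary and Conclusions

The analogy between MFI(1) and stationary processes established by BW depends on the set of unit roots being finite. Under Assumptions 1 and 2, any infinite set forces an approximation error of order at least $1/p$ along a subsequence of lag lengths, which is the order familiar from over-differencing. Under Assumption 3 we have found the approximation error, the selected order and the best in-sample loss, with their constants.

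The general lower bound is proved along a subsequence only. The exact results are univariate, hold in probability, and use the Diophantine condition (2) and moments of all orders. Exact constants for cointegrated systems and for exponentially decaying loadings remain open, as does the out-of-sample counterpart of Corollary 2(ii).

## A Preliminaries

The first lemma is the core of Theorem 1(ii).

**Lemma 1** Let $f$ be analytic and free of zeros on $|z|<1$, with $|f(z)|\le C(1-|z|)^{-s}$ for an integer $s\ge1$. Suppose that for every $\eta>0$ and all sufficiently small $\delta>0$ there is a polynomial $a$ of degree at most $\eta/\delta$ with $|af-1|\le\eta$ on $|z|\le1-\eta\delta$. Then the set

$$Z=\{\zeta:|\zeta|=1,\ \liminf_{r\uparrow1}(1-r)|f(r\zeta)|>0\}$$

is finite.

**Proof:** We may let $\eta=\eta(\delta)$ tend to zero with $\delta$. All $o(1)$ terms refer to $\delta\to0$ and are uniform in the points involved. Put

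$$\epsilon_1=\frac1{4s+4},\qquad M=(s+1)(1+4/\epsilon_1)^2,\qquad\tau=\frac1{100M}.$$

Define $\mu(z)=(1-|z|)\operatorname{Re}\{zf'(z)/f(z)\}$, so that

$$\partial_r\log|f(r\zeta)|=\frac{\mu(r\zeta)}{r(1-r)}.\tag{5}$$

The zeros $w$ of $a$, counted with multiplicity, satisfy $|w|>1-\eta\delta$. For $\tau^2\delta\le1-|z|\le\delta$ let

$$t_w(z)=(1-|z|)\Big(\operatorname{Re}\frac z{w-z}+\frac12\Big)=(1-|z|)\frac{|w|^2-|z|^2}{2|w-z|^2}\ge0.$$

Cauchy's estimate gives $(1-|z|)(af)'/(af)=o(1)$ at these points. Since $\delta\deg a\to0$,

$$\mu(z)=\sum_wt_w(z)+o(1).\tag{6}$$

Let $|\zeta|=1$ and $z=(1-\delta)\zeta$, and suppose that $\mu(z)\le\nu+2/3$ for some $\nu\in\{0,\dots,s\}$. Call $w$ *near* if $|w-\zeta|\le\epsilon_1\delta$. For small $\delta$ a near zero has $t_w(z)\ge(1-\delta)/(1+\epsilon_1)\ge1-\epsilon_1$. As $(\nu+1)(1-\epsilon_1)\ge\nu+3/4$, there are at most $\nu$ near zeros.

Let $|z'-\zeta|\le\epsilon_1\delta/2$ and $1-|z'|\ge\tau^2\delta$. Then $|z'|\ge|z|$, and $|w-z|\le(1+4/\epsilon_1)|w-z'|$ whenever $w$ is not near. For such $w$ it follows that $t_w(z')\le(1+4/\epsilon_1)^2t_w(z)(1-|z'|)/\delta$. Hence

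$$\mu(z')\le\sum_{w\text{ near}}\frac{1-|z'|}{|w-z'|}+M\frac{1-|z'|}\delta+o(1).\tag{7}$$

Each term of the sum is at most $1+o(1)$. For $z'=(1-\delta')\zeta$ with $\tau^2\delta\le\delta'\le\tau\delta$, the right side is therefore at most $\nu+0.01+o(1)$. By iteration there is $\delta_0>0$ such that, for all $\zeta$, all $\nu\in\{0,\dots,s\}$ and all $\delta\le\delta_0$,

$$\mu((1-\delta)\zeta)\le\nu+\tfrac23\quad\Longrightarrow\quad\mu((1-\delta')\zeta)\le\nu+\tfrac23\ \text{ for all }\delta'\le\tau\delta.\tag{8}$$

If $\zeta'\in Z$, then $\mu((1-\delta)\zeta')>2/3$ for all $\delta\le\delta_0$. Otherwise (5) and (8) would give $|f(r\zeta')|=O((1-r)^{-2/3})$.

Suppose now that $Z$ has an accumulation point $\zeta$. By (5) and the growth bound on $f$, there is a smallest $\nu\in\{0,\dots,s\}$ such that $\mu((1-\delta)\zeta)\le\nu+2/3$ for some $\delta\le\delta_0$. Then for all small $\delta$

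$$\nu-\tfrac13<\mu((1-\delta)\zeta)\le\nu+\tfrac23.$$

The right inequality follows from (8). The left one follows from minimality, or from (6) if $\nu=0$.

Choose $\zeta'\in Z$ with $d=|\zeta'-\zeta|$ positive and small. Apply (7) with $\delta=d/\tau$ to $z_1=(1-\tau d)\zeta$ and $z_2=(1-\tau d)\zeta'$. Every near zero is at distance at least $d/4$ from one of these two points. Thus

$$\nu+\tfrac13<\mu(z_1)+\mu(z_2)\le\nu(1+4\tau)+2M\tau^2+o(1).$$

This is a contradiction for small $d$. □

The upper bounds use the following factor. For $0<\rho<1$,

$$b_\rho(z)=\frac{1-z}{1-\rho^2z}\quad\text{satisfies}\quad b_\rho(0)=1,\quad b_\rho(1)=0,\quad|b_\rho(z)|\le1/\rho\ \text{ for }|z|\le1/\rho,\tag{9}$$

because $\rho\,b_\rho(z/\rho)=(\rho-z)/(1-\rho z)$ is a Blaschke factor. Prescribing zeros by multiplying factors of norm close to one is an idea that goes back to Halász, see Totik and Varjú (2007).

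In the rest of this appendix Assumption 3 and (4) are in force and $T$ is large. Put

$$\kappa=\min\{\epsilon_0/8,\ \theta(\alpha-1)/4\},\qquad\eta=\kappa/(10\alpha),\qquad N=(pT)^\theta,$$

$$K_0=\lfloor NT^{-\eta}\rfloor,\quad K=\lceil NT^\eta\rceil,\quad q=p+K,\quad\delta=p^{-3/4}T^{-1/4},\quad r=1-\delta.$$

Then $N^{2\alpha}=pT$ and $N/p\le T^{-4\kappa}$. For small $\epsilon>0$,

$$K^{1+\epsilon}/p\le T^{-2\kappa},\qquad p\delta=(p/T)^{1/4}\le T^{-2\kappa},\qquad K_0^{1+\epsilon-\alpha}\le T^{-2\kappa}.\tag{10}$$

Following Erdős et al. (2013), we write $X\prec Y$ if $\mathbb P\{|X|>T^\epsilon Y\}=O(T^{-D})$ for all $\epsilon,D>0$, uniformly in $p$ and all other indices. This relation is preserved by products, and by sums and maxima of polynomially many terms.

The next lemma collects three published results.

**Lemma 2** (i) (Large sieve; Montgomery and Vaughan, 1973.) Let finitely many points $z_k$ on the unit circle be at mutual distances at least $d$, and let $j$ run through $m$ consecutive integers. Then $\|(z_k^j)_{j,k}\|^2\le m+2\pi/d$.

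(ii) (Huang et al., 2022, Proposition 4.3, iterated.) If $d_t$ are matrix martingale differences and $\|\cdot\|_{(\nu)}$ is the Schatten norm of order $\nu\ge2$, then

$$\Big(\mathbb E\big\|\textstyle\sum_td_t\big\|_{(\nu)}^\nu\Big)^{2/\nu}\le(\nu-1)\sum_t\big(\mathbb E\|d_t\|_{(\nu)}^\nu\big)^{2/\nu}.$$

(iii) (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 3.2.) Under (2), among $m$ consecutive points $\zeta_k$ the number lying in an arc of normalized length $x$ is $mx+O(m^\epsilon)$. This holds for every $\epsilon>0$, uniformly in the arc.

We apply (ii) to matrices of polynomial size whose entries are polynomials of bounded degree in the innovations, with polynomially bounded coefficients. For these, $\prec$ is equivalent to the corresponding bounds on all moments. Taking $\nu$ large gives

$$\|d_t\|\prec1\quad\Longrightarrow\quad\Big\|\sum_{t=1}^md_t\Big\|\prec m^{1/2}.\tag{11}$$

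Let $e_k(z)=\sum_{j>q}\bar\zeta_k^jz^j$. For a polynomial $a$ of degree at most $p$, comparing coefficients gives

$$a\psi=a(0)+\beta_a+\sum_{|k|\le K}\gamma_ka(\zeta_k)e_k+R_a,\tag{12}$$

where

$$\beta_a=[a\psi]_q-a(0),\qquad R_a=\sum_{|k|>K}\gamma_ka(\zeta_k)e_k+\big(ac_\bullet-[ac_\bullet]_q\big).$$

Both $\beta_a$ and $R_a$ are linear in $a$. Put $a^0=[\Phi]_p$. It is a partial sum of a bounded analytic function, and $a-a^0=[\Phi\beta_a]_p$ for $a\in\mathcal A_p$. Therefore

$$\|a^0\|_\infty\le C\log T,\qquad\|a-a^0\|_2\le C\|\beta_a\|_2\quad(a\in\mathcal A_p).\tag{13}$$

**Lemma 3** (i) For $|z|\le1$, the sum of $|\zeta_k-z|^{-1}$ over $|k|\le J$, omitting a point nearest to $z$, is $O(J^{1+\epsilon})$ for every $\epsilon>0$.

(ii) $\sup_{|z|\le r}|\psi-\psi_{K_0}|=o(T^{-\kappa})$ and $\|[\psi-\psi_{K_0}]_q\|_2^2\le T^{-\kappa}N/p$.

(iii) For $m\ge p$ and $\deg a\le p$,

$$\|[R_a]_m\|_2^2\le CmK^{-2\alpha}\min\{p\|a\|_2^2,\ K\|a\|_\infty^2\}.$$

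For $a\in\mathcal A_p$, consequently, $\|[R_a]_m\|_2^2\le C(m/T)T^{-\eta/2}(\|\beta_a\|_2^2+N/p)$.

**Proof:** By (2), the points with $|k|\le J$ are at mutual distances at least $J^{-1-\epsilon}/C$, for every $\epsilon>0$. Ordering them by their distance from $z$ gives (i).

For the other claims, split the sums over $k$ into dyadic blocks $J<|k|\le2J$ and take $\epsilon<\alpha-1$ small. The contributions of $c_\bullet$ satisfy the stated bounds because $c_j$ decays rapidly.

By (i), a block contributes at most $CJ^{-\alpha}(\delta^{-1}+J^{1+\epsilon})$ to the supremum in (ii). The total is at most $C\{T^{\alpha\eta}(p/T)^{1/4}+K_0^{1+\epsilon-\alpha}\}$, which is $o(T^{-\kappa})$ by (10). By the large sieve, a block contributes at most $C(q+J^{1+\epsilon})^{1/2}J^{1/2-\alpha}$ to the $\|\cdot\|_2$ norm. The square of the total is at most $CpK_0^{1-2\alpha}\le CT^{2\alpha\eta}N/T$. This proves (ii).

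For (iii), two applications of the large sieve bound the squared norm of a block by

$$C(m+J^{1+\epsilon})J^{-2\alpha}\min\{(p+J^{1+\epsilon})\|a\|_2^2,\ J\|a\|_\infty^2\}.$$

Since $K^{1+\epsilon}\le p\le m$, this is at most $C(J/K)^{2+2\epsilon-2\alpha}$ times the first bound claimed. The square roots are summable over the blocks. The second bound follows from $R_a=R_{a^0}+R_{a-a^0}$ and (13). □

For power series $f,g$ define the sample inner product

$$\langle f,g\rangle_T=\frac1n\sum_{t=H_T+1}^Tf(L)\varepsilon_t\,\overline{g(L)\varepsilon_t},$$

with seminorm $\|\cdot\|_T$. Thus $\hat\sigma_p^2=\min_{a\in\mathcal A_p}\|a\psi\|_T^2$ and $\dot\sigma^2=\|1\|_T^2$. Put

$$\xi_k=\|e_k\|_T^2/T,\qquad\varphi_k=\Phi(r\zeta_k),\qquad v(z)=\sum_{i=1}^q\langle z^i,1\rangle_Tz^i.$$

The symbol $\Delta$ denotes a random variable, possibly different at each occurrence, with $\Delta\prec T^{-c}$ for some $c>0$. If it depends on a polynomial $a$, the bound holds for the supremum over $a$.

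**Lemma 4** (i) $\sup_g\|g\|_T/\|[g]_T\|_2\prec1$. For non-random $g$ with $g(0)=0$ we have $\langle g,1\rangle_T\prec T^{-1/2}\|[g]_T\|_2$.

(ii) For $1\le m\le T$, the matrix $G=(\langle z^i,z^j\rangle_T)_{0\le i,j\le m}$ satisfies $\|G-I\|\prec(m/T)^{1/2}$.

(iii) The matrix $(\langle z^i,e_k\rangle_T)_{0\le i\le q,\,|k|\le K}$ has norm $\prec p^{1/2}$. The off-diagonal part of $(\langle e_j,e_k\rangle_T)_{|j|,|k|\le K}$ has norm $\prec K$.

(iv) $\xi_k\prec1$ and $1/\xi_k\prec1$.

(v) $\|v\|_2^2=(1+\Delta)p/T$.

**Proof:** Let $S$ denote a shift matrix of suitable size and direction.

*Proof of (i):* The vector $(g(L)\varepsilon_t)_{1\le t\le T}$ is the image of $(g_0,\dots,g_{T-1})'$ under $\sum_{t\le T}\varepsilon_tS^{t-1}$. This matrix has norm $\prec T^{1/2}$ by (11). For the second claim normalize $\|[g]_T\|_2=1$. Then $g(L)\varepsilon_t\prec1$ by Lemma 2(ii), and (11) applies to $\sum_t\varepsilon_t\,g(L)\varepsilon_t$.

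*Proof of (ii):* The strictly upper triangular part of $nG$ is

$$\sum_t\varepsilon_tP_t\sum_{h=1}^m\varepsilon_{t-h}S^h,$$

where $P_t$ is diagonal with entries $\mathbb I(H_T<t+i\le T)$. Applying (11) to the inner and then to the outer sum gives the bound $(mT)^{1/2}$. The diagonal entries of $nG$ differ from $n$ by $\prec m+T^{1/2}$. The argument remains valid with $H_T$ replaced by any integer between $0$ and $T/2$.

*Proof of (iii):* Let $V=(\zeta_k^i)_{i,k}$ and $Z=\operatorname{diag}(\zeta_k)$, and let $P'_h$ be diagonal with entries $\mathbb I(i+h>q)$. The first matrix equals

$$\frac1n\sum_t\varepsilon_tP_t\sum_{h\ge1}\varepsilon_{t-h}P'_hVZ^h.$$

The large sieve gives $\|V\|^2\le Cp$, and two applications of (11) give the first claim. For $j\ne k$, summing a geometric series shows that $n\langle e_j,e_k\rangle_T$ is a quadratic form in $\varepsilon_1,\dots,\varepsilon_T$ with coefficients bounded by $2/|\zeta_j-\zeta_k|$. Bounding its diagonal directly and the rest by (11) gives $\langle e_j,e_k\rangle_T\prec|\zeta_j-\zeta_k|^{-1}$. By Lemma 3(i), all absolute row and column sums are $\prec K$.

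*Proof of (iv):* The upper bound follows from (i). For the lower bound let $m=\lfloor T^{1-\epsilon}\rfloor$ with $0<\epsilon<\epsilon_0$. The polynomial $g=(1-\bar\zeta_k^mz^m)e_k$ has degree $q+m$ and $\|g\|_2^2=m$. Use (ii) with $H_T+m$ in place of $H_T$. Outside an event of probability $O(T^{-D})$,

$$mT/2\le\sum_{t=H_T+m+1}^T|g(L)\varepsilon_t|^2\le4T^2\xi_k.$$

*Proof of (v):* Put $E_t=(\varepsilon_{t-1},\dots,\varepsilon_{t-q})'$ and $M_t=\sum_{H_T<i\le t}\varepsilon_iE_i$. Then

$$n^2\|v\|_2^2=\sum_{t=H_T+1}^T\varepsilon_t^2\|E_t\|^2+2\sum_{t=H_T+1}^T\varepsilon_tE_t'M_{t-1}.$$

The first sum is $(1+\Delta)nq$, because $\|E_t\|^2-q\prec q^{1/2}$ for $t>q$. By (11), $E_t'M_{t-q-1}\prec(qT)^{1/2}$. By the Cauchy–Schwarz inequality, $E_t'(M_{t-1}-M_{t-q-1})\prec q^{3/2}$. So (11) bounds the second sum by $\prec Tq\{q^{-1/2}+(q/T)^{1/2}\}$. Finally $q/n=(1+\Delta)p/T$. □

**Lemma 5** Let $p=p_T$ satisfy (4), fix $0<u_1<u_2$, and let the sums run over $u_1N\le k\le u_2N$.

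(i) If $F_k=F_{k,T}$ are non-random, uniformly bounded and uniformly Lipschitz on $[0,\infty)$, then $N^{-1}\sum\{F_k(\xi_k)-\mathbb EF_k(\xi)\}\to0$ in probability.

(ii) For continuous $F$,

$$\frac1N\sum F(k/N,|\varphi_k|)\to\int_{u_1}^{u_2}\frac1{2\pi}\int_{-\pi}^\pi F(u,|\Phi(e^{ix})|)\,dx\,du.$$

**Proof:** *Proof of (i):* We have $|e_k(L)\varepsilon_t|=|\sum_{i<t-q}\zeta_k^i\varepsilon_i|$. Take any sequences $j=j_T\ne k=k_T$ in $\{1,\dots,K\}$. The martingales $T^{-1/2}\sum_{i\le uT}\zeta_j^i\varepsilon_i$ and $T^{-1/2}\sum_{i\le uT}\zeta_k^i\varepsilon_i$ have non-random conditional covariances and satisfy Lyapunov's condition. By (2), $T|1-\zeta_l|\to\infty$ for $l=2j,2k,j\pm k$. So the covariances converge to those of two independent copies of $W$.

Since $q/T\to0$ and $H_T/T\to0$, the martingale functional central limit theorem shows that $(\xi_j,\xi_k)$ converges in law to two independent copies of $\xi$. The sequences were arbitrary, so the convergence is uniform over $j\ne k$ in the bounded Lipschitz metric. Hence the second moment of the average tends to zero.

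*Proof of (ii):* By Lemma 3(ii), $\Phi(re^{ix})-1/\psi_{K_0}(re^{ix})\to0$ uniformly in $x$. As $\psi_{K_0}$ is rational of degree $O(K_0)$, each set $\{x:|\psi_{K_0}(re^{ix})|>y\}$ is a union of $O(K_0)$ arcs. By Lemma 2(iii), the proportion of the $\zeta_k$ in this set differs from its normalized length by $O(K_0N^{\epsilon-1})=o(1)$. Moreover $\Phi(re^{ix})\to\Phi(e^{ix})$ almost everywhere. So the empirical law of the bounded numbers $|\varphi_k|$ tends to the law of $|\Phi(e^{ix})|$ for uniform $x$. The same holds on every subinterval of $[u_1,u_2]$, which proves the claim. □

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

We first bound $D_p$ in terms of non-random quantities. Let $A$ be a non-random matrix polynomial of degree at most $p$ with $A(0)=I$, and put $e=\|[A\Psi-I]_T\|_2$. Complex coefficients are allowed, since passing to real parts does not increase $e$. Computing second moments gives $\hat\Sigma(A)-\dot\Sigma=O_P(e^2+eT^{-1/2})$. Hence

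$$D_p\le O_P(e^2+T^{-1}).\tag{14}$$

For the opposite direction put $m=\lceil p\log^2p\rceil$ and $\mathcal E_p=\min_{A\in\mathcal A_p}\|[A\Psi]_m-I\|_2^2$. We claim that, with probability tending to one,

$$D_p\ge\log(1+\mathcal E_p/3)-o_P(1/p).\tag{15}$$

Let $x\in\mathbb R^s$ be a unit vector and $A\in\mathcal A_p$. Let $\beta=x'([A\Psi]_m-I)$, and let $\mathbf a$ stack the coefficients of $x'A$. Since $\Phi$ is bounded, $\|\mathbf a\|^2\le C(1+\|\beta\|_2^2)$. We can write

$$x'A(L)y_t=x'\varepsilon_t+\beta(L)\varepsilon_t+\mathbf a'u_t,$$

where $u_t$ stacks $\sum_{j>m}\Psi_{(j-i)}\varepsilon_{t-j}$ for $0\le i\le p$, and $\Psi_{(j)}$ is the $j$-th coefficient of $\Psi$. The vector $u_t$ is $\mathcal F_{t-m-1}$-measurable, and $\mathbb E\|u_t\|^2\le CpT$.

Put $V_t=I+\sum_{H_T<j\le t}u_ju_j'$. For $0\le i\le m$ and a coordinate $l$, put $M_t=\sum_{H_T<j\le t}\varepsilon_{j-i,l}u_j$. We use the recursion of Lai and Wei (1982). Conditioning on $\mathcal F_{t-i-1}$ and using $V_t\ge V_{t-1}$ gives

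$$\mathbb EM_t'V_t^{-1}M_t\le\mathbb EM_{t-1}'V_{t-1}^{-1}M_{t-1}+\mathbb Eu_t'V_t^{-1}u_t.$$

Also $u_t'V_t^{-1}u_t=1-\det V_{t-1}/\det V_t\le\log(\det V_t/\det V_{t-1})$. Therefore

$$\mathbb EM_T'V_T^{-1}M_T\le\mathbb E\log\det V_T\le Cp\log T.$$

Let $F^2=\mathbf a'V_T\mathbf a/n$. By the Cauchy–Schwarz inequality, uniformly in $x$ and $A$,

$$\frac1n\sum x'\varepsilon_t\,\mathbf a'u_t=O_P\Big(\sqrt{\tfrac{p\log T}T}\Big)F,\qquad\frac1n\sum\beta(L)\varepsilon_t\,\mathbf a'u_t=O_P\Big(\sqrt{\tfrac{mp\log T}T}\Big)\|\beta\|_2F.$$

The entries of the sample second moment matrix of $(\varepsilon_t',\dots,\varepsilon_{t-m}')'$ differ from those of $I$ with mean square $O(1/T)$. Thus, again uniformly,

$$\frac1n\sum(\beta(L)\varepsilon_t)^2=\{1+O_P(mT^{-1/2})\}\|\beta\|_2^2,\qquad\frac1n\sum x'\varepsilon_t\,\beta(L)\varepsilon_t=O_P\big(\sqrt{m/T}\big)\|\beta\|_2.$$

Finally $n^{-1}\sum(\mathbf a'u_t)^2=F^2-\|\mathbf a\|^2/n$. As $p\le T^{1/2-\epsilon_0}$, these estimates give

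$$\begin{aligned}x'(\hat\Sigma(A)-\dot\Sigma)x&\ge\{1-o_P(1)\}(\|\beta\|_2^2+F^2)-o_P(p^{-1/2})(\|\beta\|_2+F)-C/T\\&\ge\tfrac12\|\beta\|_2^2-o_P(1/p).\end{aligned}$$

Taking $A=\hat A_p$, we obtain $\hat\Sigma_p\ge\Omega+\Gamma/2$, where $\Omega=\dot\Sigma-o_P(1/p)I$, $\Gamma\ge0$ and $\operatorname{tr}\Gamma\ge\mathcal E_p$. Now $\Omega\to I$ in probability and $\det(\Omega+\Gamma/2)\ge(1+\frac12\operatorname{tr}\Omega^{-1}\Gamma)\det\Omega$. This proves (15). In particular $D_p\ge-o_P(1/p)$, so (i) and (iii) need only upper bounds.

**Proof of (i):** Let $r_k=\operatorname{rank}\gamma_k$. Start from $P=I$. For each unit root in turn, multiply $P$ on the left by $I-\bar\zeta_kz\Pi_k$, where $\Pi_k$ is the orthogonal projection on the range of $P(\zeta_k)\gamma_k$. The resulting polynomial has $P(\zeta_k)\gamma_k=0$ for all $k$, and $\det P=\prod(1-\bar\zeta_kz)^{r_k}$.

Hence $\tilde c=P\Psi$ satisfies $\sum j^{1/2}\|\tilde c_j\|<\infty$. All singular values of $\Psi$ are bounded away from zero, and $r_k$ of those of $\Psi(r\zeta_k)$ are of order $(1-r)^{-1}$ as $r\uparrow1$. So $\det\tilde c\ne0$ on the closed disc. By the weighted form of Wiener's lemma, $\tilde c^{-1}$ has the same summability. For $A=[\tilde c^{-1}]_{p-\deg P}P$ we get $\|A\Psi-I\|_2=o(p^{-1/2})$, and (14) applies.

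**Proof of (ii):** By (15) it suffices to show that $\limsup p\mathcal E_p>0$. Suppose instead that $p\mathcal E_p\to0$. Fix $\eta>0$, put $p=\lfloor\eta/(s\delta)\rfloor$ for small $\delta$, and let $A$ attain $\mathcal E_p$. Then $\|A\|_2\le C$, so all coefficients of $A\Psi$ are $O(p^{1/2})$. On $|z|\le1-\eta\delta$,

$$\|A(z)\Psi(z)-I\|\le\Big(\frac{\mathcal E_p}{\eta\delta}\Big)^{1/2}+Cp^{1/2}\frac{e^{-\eta\delta m}}{\eta\delta},$$

which tends to zero with $\delta$. Thus Lemma 1 applies to $f=\det\Psi$, with $a=\det A$.

By dominated convergence, $(1-r)\Psi(r\zeta_k)\to\gamma_k$ as $r\uparrow1$. Boundedness of $\Phi$ gives $|\det\Psi|\ge\|\Psi\|/C$. So every unit root lies in the finite set $Z$, which is a contradiction.

**Proof of (iii):** Let $J=\lceil T^\epsilon\rceil$ with $\epsilon<b/3$, and put $\tilde\Psi(z)=\Psi_J((1-T^{-3})z)$. By rapid decay, $\tilde\Psi(z)-\Psi((1-T^{-3})z)\to0$ uniformly on the closed disc. So $\tilde\Psi^{-1}$ is uniformly bounded there. Also $\|[\Psi-\tilde\Psi]_T\|_2=O(T^{-3/2})$.

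By Cramer's rule, $\tilde\Psi^{-1}$ is a matrix polynomial of degree $O(J)$ divided by $\prod_{i=1}^d(1-\upsilon_iz)$, where $d=O(J)$ and $|\upsilon_i|<1$. Let $h=\lfloor p/(CJ)\rfloor$ with $C$ large, let $\rho=h^{-1/h}$, and define

$$u(z)=\prod_{i=1}^db_\rho(\upsilon_iz)\{1-(\rho^2\upsilon_iz)^h\}.$$

The $i$-th factor is a polynomial of degree at most $h$ that is divisible by $1-\upsilon_iz$. Hence $A=u\tilde\Psi^{-1}$ is a polynomial of degree at most $p$ with $A(0)=I$. By (9), $\|u\|_\infty\le1+O(J^2\log T/p)$. Since $u(0)=1$, we have $\|u-1\|_2^2\le\|u\|_\infty^2-1$. As $A\Psi-I=(u-1)I+A(\Psi-\tilde\Psi)$ and $\|A\|_\infty\le C$, it follows that $e^2=O(T^{2\epsilon}\log T/p)$. Since $\epsilon$ is arbitrarily small and $p\ge T^b$, (14) gives the claim. □

### B.2 Proof of Corollary 1

Let $p$ run through $\mathcal P$ and put $T=\lfloor p^{1/b}\rfloor$. By Theorem 1(ii) and monotonicity, with probability tending to one $IC(j)-\log\det\dot\Sigma\ge c_*/p$ for all $j\le p$. By Theorem 1(iii) and $C_T=T^{o(1)}$, we have $IC(\lfloor T^{b'}\rfloor)-\log\det\dot\Sigma=o_P(1/p)$. Hence $\hat p>p\ge T^b$ with probability tending to one along these sample sizes. □

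### B.3 Proof of Theorem 2

We use the notation of Appendix A. For $a\in\mathcal A_p$ define

$$Q(a)=\|\beta_a\|_2^2+T\sum_{|k|\le K}\xi_k|\gamma_ka(\zeta_k)|^2,\qquad Q^*=\min_{a\in\mathcal A_p}Q(a).$$

Let $\mathcal K=\{k:K_0<|k|\le K\}$ and

$$x_k=pT\xi_k|\gamma_k\varphi_k|^2,\qquad w_k=\frac{x_k}{1+x_k},\qquad S_p=\sum_{k\in\mathcal K}w_k.$$

By Lemma 4(iv),

$$pT\xi_k|\gamma_k|^2\prec(N/|k|)^{2\alpha}\le T^{\kappa/5}\quad(k\in\mathcal K),\qquad S_p\prec N.\tag{16}$$

Step 1 replaces the sample norms by $Q$. Steps 2 and 3 show that $pQ^*=S_p+\Delta N$. Step 4 accounts for estimation.

**Step 1: Reduction to $Q$.** For $a\in\mathcal A_p$ we claim

$$\|a\psi-1\|_T^2=Q(a)+\Delta\{Q(a)+N/p\},\tag{17}$$

$$\langle a\psi-1,1\rangle_T=\langle\beta_a,v\rangle+\Delta\{Q(a)+N/p\}^{1/2}(p/T)^{1/2}.\tag{18}$$

By Lemma 4(iv), simultaneously for all $a$,

$$\sum_{|k|\le K}|\gamma_ka(\zeta_k)|^2\prec Q(a)/T.\tag{19}$$

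Insert (12). By Lemma 4(ii) and (iii), $\|a\psi-1-R_a\|_T^2$ differs from $Q(a)$ by $\prec\{(p/T)^{1/2}+K/T\}Q(a)$. By Lemmas 3(iii) and 4(i), $\|R_a\|_T^2\prec T^{-\eta/2}\{Q(a)+N/p\}$. This proves (17).

Lemma 4(i) gives $\langle e_k,1\rangle_T\prec1$. So the sum over $k$ in (12) contributes $\prec(KQ(a)/T)^{1/2}$ to the left side of (18). Next,

$$R_a=R_{a^0}+\sum_{i=1}^p(a_i-a_i^0)R_{z^i}.$$

The series $R_{a^0}$ and $R_{z^i}$ are non-random. By Lemmas 3(iii) and 4(i), their sample inner products with $1$ are $\prec(N/(pT))^{1/2}$. By (13),

$$\langle R_a,1\rangle_T\prec(N/(pT))^{1/2}(1+p^{1/2}\|\beta_a\|_2).$$

This proves (18).

**Step 2: Lower bound for $Q$.** We first show that, simultaneously for all $a\in\mathcal A_p$,

$$\sum_{k\in\mathcal K}\big|a(\zeta_k)-\varphi_k\{1+\beta_a(\zeta_k)\}\big|^2\prec T^{-3\kappa}\{N+pQ(a)\}.\tag{20}$$

With $f=a\psi-[a\psi]_q$ we have the exact identity

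$$a(r\zeta_k)=\varphi_k\{1+\beta_a(r\zeta_k)+f(r\zeta_k)\}.$$

Replace $r\zeta_k$ by $\zeta_k$ in $a$ and $\beta_a$. Use Bernstein's inequality for $a^0$, and the large sieve for $a-a^0$ and $\beta_a$. By (13), the squared errors sum to at most

$$C(p\delta)^2(K\log^2T+p\|\beta_a\|_2^2).$$

By (19), the large sieve and Lemma 3(iii), $\|[f]_m\|_2^2\prec(m/T)\{Q(a)+N/p\}$ simultaneously for all $m\ge p$. Cut $f$ into blocks of $m_0=\lceil1/\delta\rceil$ consecutive coefficients and apply the large sieve to each block:

$$\Big(\sum_{k\in\mathcal K}|f(r\zeta_k)|^2\Big)^{1/2}\le C\sum_{l\ge1}m_0^{1/2}e^{-l}\|[f]_{lm_0}\|_2\prec(p/T)^{1/4}\{N+pQ(a)\}^{1/2}.$$

In view of (10), these two bounds prove (20).

By (16) and (20),

$$pT\sum_{k\in\mathcal K}\xi_k|\gamma_ka(\zeta_k)|^2=\sum_{k\in\mathcal K}x_k|1+\beta_a(\zeta_k)|^2+\Delta\{N+pQ(a)\}.$$

By the large sieve and (10), $\sum_{\mathcal K}|\beta_a(\zeta_k)|^2\le(1+\Delta)p\|\beta_a\|_2^2$. For complex $y$,

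$$|y|^2+x_k|1+y|^2=w_k+(1+x_k)|y+w_k|^2.$$

Together these give

$$(1+\Delta)pQ(a)+\Delta N\ge S_p+\sum_{k\in\mathcal K}|\beta_a(\zeta_k)+w_k|^2.\tag{21}$$

**Step 3: A matching polynomial.** We multiply two filters. The first removes the roots with $|k|\le K_0$ at negligible cost. The second damps the root $\zeta_k$, $k\in\mathcal K$, by the factor $1-w_k$.

Let $\lambda=T^{\eta/2}/p$ and $\rho=e^{-\lambda}$, so that $\rho\le r$ and $K_0\lambda\le T^{-\eta/2}N/p$. By Lemma 3(ii), $|\psi_{K_0}|$ is bounded away from zero on $|z|\le r$. Hence

$$\psi_{K_0}(z)=\frac{\prod_i(1-\upsilon_iz)}{\prod_{|k|\le K_0}(1-\bar\zeta_kz)},$$

with at most $3K_0+1$ factors in the numerator and $|\upsilon_i|<1/\rho$. Define

$$A(z)=\frac{\prod_{|k|\le K_0}b_\rho(\bar\zeta_kz)}{\psi_{K_0}(\rho^2z)},\qquad u(z)=A(z)\psi_{K_0}(z)=\prod_ib_\rho(\upsilon_iz).$$

Then $A(0)=1$ and $A(\zeta_k)=0$ for $|k|\le K_0$. By (9), $A$ is analytic and bounded by $C$ on $|z|\le1/\rho$, and $\|u\|_\infty\le1+CK_0\lambda$. Since $u(0)=1$,

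$$\|u-1\|_2^2\le CT^{-\eta/2}N/p.\tag{22}$$

Cauchy's estimate gives $|A(\zeta_k)-A(r\zeta_k)|\le C\delta/\lambda$. Evaluating $A=u/\psi_{K_0}$ at $r\zeta_k$ and using Lemma 3(ii), we find

$$|A(\zeta_k)|\le|\varphi_k|+CT^{-\kappa}.\tag{23}$$

For the second filter let $p'=p-\lceil pT^{-\eta/4}\rceil$ and

$$h(z)=1-\sum_{k\in\mathcal K}\frac{w_k}{p'}\sum_{j=1}^{p'}\bar\zeta_k^jz^j.$$

On the unit circle the $k$-th term is bounded by $\min\{1,2/(p'|z-\zeta_k|)\}$. Lemma 3(i) and (10) therefore give $\|h\|_\infty\le C$ and $h(\zeta_k)=1-w_k+O(T^{-\kappa})$ for $k\in\mathcal K$. Consequently

$$p\|h-1\|_2^2=\frac p{p'}\sum_{k\in\mathcal K}w_k\{1-h(\zeta_k)\}=\sum_{k\in\mathcal K}w_k^2+\Delta N.$$

Put $\tilde a=[Ah]_p$. Its coefficients are real by conjugate symmetry, so $\tilde a\in\mathcal A_p$. On $|z|=1/\rho$ we have $|Ah|\le C\rho^{-p'}$. Hence the coefficients of $Ah-\tilde a$ have absolute sum at most $C\lambda^{-1}\exp(-T^{\eta/4})$, which is smaller than every power of $T$. Now

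$$\beta_{\tilde a}-(h-1)=\big[h(u-1)+hA(\psi-\psi_{K_0})+(\tilde a-Ah)\psi\big]_q.$$

By (22) and Lemma 3(ii), this has squared norm $O(T^{-\eta/2}N/p)$. So $p\|\beta_{\tilde a}\|_2^2=\sum_{\mathcal K}w_k^2+\Delta N$.

For $|k|\le K_0$ the value $\tilde a(\zeta_k)$ is smaller than every power of $T$. For $k\in\mathcal K$, (23) gives $|\tilde a(\zeta_k)|\le|\varphi_k|(1-w_k)+CT^{-\kappa}$. By (16), these errors contribute $\prec KT^{-4\kappa/5}\le NT^{-\kappa/2}$ to $pQ(\tilde a)$. Therefore

$$pQ(\tilde a)\le\sum_{k\in\mathcal K}\{w_k^2+x_k(1-w_k)^2\}+\Delta N=S_p+\Delta N.$$

With (21) this gives $pQ^*=S_p+\Delta N$. Define $B_p=\min_{a\in\mathcal A_p}\|a\psi-1\|_T^2$. By (17), also

$$pB_p=S_p+\Delta N.\tag{24}$$

**Step 4: The least squares fit.** Let $\mathcal D$ be the space of real polynomials $d$ of degree at most $p$ that vanish at $0$ and at all $\zeta_k$ with $|k|\le K$. The map $d\mapsto\beta_d$ is injective on $\mathcal D$. Its image is a non-random subspace of codimension $3K+1$ in the real span of $z,\dots,z^q$. Let $\Pi$ be the orthogonal projection on this image. Lemma 4(i), applied to an orthonormal basis of the complement, and Lemma 4(v) give

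$$\|(I-\Pi)v\|_2^2\prec K/T,\qquad\|\Pi v\|_2^2=(1+\Delta)p/T.$$

For $a\in\mathcal A_p$ choose $d\in\mathcal D$ with $\beta_d=\Pi\beta_a$, and put $a^\perp=a-d$. Then $Q(a)=Q(a^\perp)+\|\Pi\beta_a\|_2^2$. Define

$$U(a)=Q(a^\perp)+\|\Pi(\beta_a+v)\|_2^2,\qquad\varrho=N/p+p/T.$$

Since $Q(a)\le2U(a)+2\|\Pi v\|_2^2$, equations (17) and (18) yield

$$\|a\psi\|_T^2-\dot\sigma^2=U(a)-p/T+\Delta\{U(a)+\varrho\}.$$

Adding elements of $\mathcal D$ to $a$ changes $\Pi\beta_a$ freely and leaves $a^\perp$ unchanged. So $\min U=Q^*\prec N/p$, and the least squares estimator satisfies $U(\hat a_p)=Q^*+\Delta\varrho$. Since $Q(\hat a_p^\perp)\ge Q^*$,

$$Q(\hat a_p^\perp)=Q^*+\Delta\varrho,\qquad\|\Pi(\beta_{\hat a_p}+v)\|_2^2=\Delta\varrho.\tag{25}$$

As $\mathcal L_p=\|\hat a_p\psi-1\|_T^2$, we conclude with (17) that, simultaneously for all $p$ in (4),

$$\hat\sigma_p^2-\dot\sigma^2=B_p-p/T+\Delta\varrho,\qquad\mathcal L_p=B_p+p/T+\Delta\varrho.\tag{26}$$

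**Proof of (i), (ii):** By (24) and (26) it remains to show that $S_p/N\to\Lambda$ in probability. Fix a large $M$. The terms with $|k|<N/M$ contribute at most $2/M$. Since $\mathbb E\xi_k\le1$, those with $|k|>MN$ contribute at most $CM^{1-2\alpha}$ in expectation. For the other terms, $pT|\gamma_k|^2=\gamma^2(N/|k|)^{2\alpha}+o(1)$ uniformly, and $w_{-k}=w_k$. Apply Lemma 5 and let $M\to\infty$:

$$\frac{S_p}N\to2\int_0^\infty\frac1{2\pi}\int_{-\pi}^\pi\mathbb E\,\frac{\gamma^2\xi|\Phi(e^{ix})|^2}{\gamma^2\xi|\Phi(e^{ix})|^2+u^{2\alpha}}\,dx\,du.$$

Since $\int_0^\infty y/(y+u^{2\alpha})\,du=y^\theta\pi\theta/\sin\pi\theta$, the limit is the constant in (3).

**Proof of (iii):** The additional condition means that $\varrho=O(N/p)$. By (21) and (25),

$$\sum_{k\in\mathcal K}|\beta_{\hat a_p^\perp}(\zeta_k)+w_k|^2=\Delta N.$$

The polynomials $\hat a_p$ and $\hat a_p^\perp$ agree at these $\zeta_k$. So (20) gives

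$$\sum_{k\in\mathcal K}\Big|\hat a_p(\zeta_k)-\frac{\varphi_k}{1+x_k}\Big|^2=\Delta N.\tag{27}$$

Put $a^*(z)=1+\sum_{j=1}^pa^*_{T,j}z^j$. Let $t_k$ be the point of the closed disc of radius $\|\Phi\|_\infty$ that is nearest to $a^*(\zeta_k)$. Define

$$F_k(y)=\Big|\frac{\varphi_k}{1+pT|\gamma_k\varphi_k|^2y}-t_k\Big|^2,\qquad N\le k\le2N.$$

These functions satisfy the conditions of Lemma 5(i), and $|\varphi_k/(1+x_k)-a^*(\zeta_k)|^2\ge F_k(\xi_k)$. Moreover

$$\mathbb EF_k(\xi)\ge|\varphi_k|^2\operatorname{Var}\big\{(1+pT|\gamma_k\varphi_k|^2\xi)^{-1}\big\}.$$

By Lemma 5(ii), the average of the right side converges to a constant $c_1$ that does not depend on $a^*$. It is positive because $\xi$ is non-degenerate and $\Phi(e^{ix})\ne0$ almost everywhere. By Lemma 5(i), (27) and the large sieve, with probability tending to one

$$\frac{c_1N}2\le\sum_{N\le k\le2N}|\hat a_p(\zeta_k)-a^*(\zeta_k)|^2\le2p\|\hat a_p-a^*\|_2^2\le2p^2\max_{1\le j\le p}|\hat a_{p,j}-a^*_{T,j}|^2.$$

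This is the claim, with $c_*=c_1^{1/2}/2$. □

### B.4 Proof of Corollary 2

**Proof of (i):** Write $l=l_T(C_T)$, $m=\min(l,H_T)$ and $g_T=\Lambda T^\theta m^{\theta-1}$. Put

$$G(p)=\Lambda T^\theta p^{\theta-1}+(C_T-1)p/T.$$

Since $(1+\theta)/(2-\theta)=(2\alpha+1)/(4\alpha-1)$,

$$G(xm)=g_T\{x^{\theta-1}+(1-\theta)(m/l)^{2-\theta}x\}.$$

Either $m=l$, or $m=H_T<l$ and only $x\le1$ is admissible. In both cases the expression in braces is minimized at $x=1$, where it is at most $2$. The minimum is well separated, uniformly in $T$.

Fix a large $M$. Because $\alpha>1$, we have $(2\alpha+1)/(4\alpha-1)>1/(2\alpha-1)$. So after decreasing $\epsilon_0$, all $p$ with $m/M\le p\le H_T$ satisfy (4). We distinguish three ranges.

Let $m/M\le p\le\min(Mm,H_T)$. We have shown that $B_p/(\Lambda T^\theta p^{\theta-1})\to1$ in probability along every sequence in this range. As $B_p$ is nonincreasing in $p$, a finite grid shows that the convergence is uniform. By (26) and $\inf C_T>1$, uniformly in this range,

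$$IC(p)-\log\dot\sigma^2=\{1+o_P(1)\}G(p).$$

Let $p<m/M$. Monotonicity of $D_p$, Theorem 2(i) and $m/T=O(g_T)$ give

$$IC(p)-\log\dot\sigma^2\ge D_{\lceil m/M\rceil}\ge g_T\{M^{1-\theta}-C/M-o_P(1)\}.$$

Let $Mm<p\le H_T$, which forces $m=l$. Here $N/p=O(C_Tp/T)$, so the errors $\Delta\varrho$ in (26) are $o_P(p/T)$ uniformly. Since $B_p\ge0$,

$$IC(p)-\log\dot\sigma^2\ge\{1-o_P(1)\}(C_T-1)p/T\ge\{1-o_P(1)\}(1-\theta)Mg_T.$$

For large $M$, the last two ranges do not contain the minimizer, with probability tending to one. The uniform approximation in the first range then gives $\hat p/m\to1$. The last assertion of (i) follows from $(2\alpha+1)/(4\alpha-1)>1/2$.

**Proof of (ii):** Take $C_T=2$, so that $m=l$. By (26), $\mathcal L_p=\{1+o_P(1)\}G(p)$ uniformly in the first range. In the second range $\mathcal L_p\ge B_p\ge B_{\lceil l/M\rceil}$. In the third, $\mathcal L_p\ge\{1-o_P(1)\}p/T$ uniformly. Hence $\min_p\mathcal L_p=\{1+o_P(1)\}G(l)$. By (i), the loss at the AIC order has the same asymptotic value. Finally,

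$$G(l)=\frac{2-\theta}{1-\theta}\,\frac lT.\qquad\square$$
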